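\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\Rev}{\textnormal{\textsc{Rev}}}
\newcommand{\Rk}{\mathbb{R}_{+}^{k}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}_{\Gamma}}

\begin{document}

\title{Existence of Optimal Mechanisms for One Buyer with Integrable
Valuations: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Hart and Nisan that the optimal
revenue from a single buyer with linear valuations is attained when the set of
allocations is a compact subset of $\Rk$ and the valuation has finite
expectation. It uses only the Bolzano--Weierstrass theorem, a diagonal
argument, and Fatou's lemma.
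\end{abstract}

\section{Introduction}

A seller offers several goods to one buyer, whose values for them are private
and drawn from a known distribution. Is there a mechanism that earns at least
as much, in expectation, as every other one?

Some assumption on the distribution is needed. In an example from
\cite{HN26}, there is one good, and its value $X$ satisfies
$\mathbb{P}[X\geq p]=1/(p+1)$ for $p\geq0$. Posting the price $p$ earns
$p/(p+1)$, and so, by \cite{Mye81}, the seller can approach a revenue of $1$
but cannot reach it. Here $\E[X]=\infty$.

Hart and Nisan \cite{HN26} proved that a finite expectation suffices, for any
number of goods.\footnote{For bounded valuations with sufficiently smooth
densities, existence also follows from the duality theory of \cite{DDT17}. For
general principal--agent models see \cite{Bal96,MP98,Car01,KRS17,CZ20}.} They
take a limit of buyer payoff functions, and then rebuild a mechanism from this
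limit. Most of the work lies in the second step, which requires a
characterization of mechanisms by subgradients, the construction of a
seller-favorable tie-breaking rule, and results from \cite{Roc70} on the
differentiability of convex functions and the convergence of their directional
derivatives.

In this note we show that all of that work can be avoided. Once the buyer
payoff functions of a maximizing sequence converge, \emph{the pointwise limit
superior of the payment functions is itself the payment function of a
mechanism}, and Fatou's lemma says that this mechanism is optimal. Each type of
buyer gets the limit of his own allocations, along a subsequence of his own.
These subsequences need not be coordinated, because an incentive constraint,
when written in terms of payoffs, involves the allocation of only one type.

The proof combines two known ideas. The diagonal argument for the payoff
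functions is the standard one, and is the first step in \cite{HN26}. Choosing
for each type a limit point that is best for the seller is the device of
Carlier and Zhang \cite[proof of Theorem 3.3]{CZ20}, whose argument, along the
lines of \cite{MP98,Car01}, is the closest to ours. They first confine all
menus to one compact set, then extract a Hausdorff limit of the menus, prove
that the payoffs converge to those of the limit menu, and apply a measurable
selection lemma. Their compactness hypothesis bounds the prices, and in general
fails for unbounded valuations. What we add is the observation that the two
ideas fit together directly, so that neither the convex analysis of
\cite{HN26} nor the menus of \cite{CZ20} are needed.

We work in the setting of \cite{HN26}, which is recalled in Section
\ref{s:model}: the allocations form a set $\Gamma\subset\Rk$, and an allocation
$g$ is worth $g\cdot x$ to a buyer with valuation $x\in\Rk$. The result is:

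\begin{theorem}[Hart and Nisan]
\label{th:main}Let $\Gamma\subset\Rk$ be nonempty and compact, and let $X$ be a
random valuation in $\Rk$ with $\E[\Vert X\Vert]<\infty$. Then, among all
incentive-compatible and individually rational mechanisms with allocations in
$\Gamma$, there is one whose expected revenue from $X$ is maximal.
\end{theorem}

The set $\Gamma$ need not be convex or contain $\mathbf{0}$, and $X$ need not
have a density. For example, $\Gamma=[0,1]^{k}$ and $\Gamma=\{0,1\}^{k}$ give
the randomized and the deterministic mechanisms for $k$ additive goods. The
Appendix derives, under the same assumptions, the two other existence theorems
of \cite{HN26}, for monotonic and for allocation-monotonic mechanisms.

\section{The Model\label{s:model}}

Fix a nonempty compact set $\Gamma\subset\Rk$, and put
$\gamma:=\max_{g\in\Gamma}\Vert g\Vert$, where the norm is Euclidean.

\subsection{Mechanisms}

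A \emph{mechanism} $\mu=(q,s,b)$ assigns to each valuation, or \emph{type},
$x\in\Rk$ an allocation $q(x)\in\Gamma$, a payment $s(x)\in\mathbb{R}$, and the
resulting buyer payoff
\begin{equation}
b(x)=q(x)\cdot x-s(x).\label{eq:b}
\end{equation}
It is \emph{individually rational} (IR) if $b\geq0$. It is \emph{incentive
compatible} (IC) if no type $y$ gains by reporting $x$, that is,
$b(y)\geq q(x)\cdot y-s(x)$. By (\ref{eq:b}), this is the same as
\begin{equation}
b(y)\geq b(x)+q(x)\cdot(y-x)\qquad\text{for all }x,y\in\Rk.\label{eq:ic}
\end{equation}

\subsection{Revenue}

A \emph{random valuation} is an $\Rk$-valued random variable $X$. The
\emph{revenue} of $\mu$ is $R(\mu;X):=\E[s(X)]$; for this to make sense, payment
functions are taken to be Borel measurable.\footnote{The proof is unchanged if
one asks only that $s(X)$ be a random variable. If one asks that $q$ be Borel as
well, see Remark (b) in Section \ref{s:proof}.} We write $\Rev_{\Gamma}(X)$ for
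the supremum of $R(\mu;X)$ over all IC and IR mechanisms.

As usual, we may assume that payments are nonnegative. Indeed, IC and IR for the
type $\mathbf{0}$ give $s(x)\geq s(\mathbf{0})$ and $s(\mathbf{0})\leq0$.
Replacing $s$ with $s-s(\mathbf{0})$ therefore makes all payments nonnegative,
and lowers none of them. It preserves IC, and also IR, since
$q(x)\cdot x-s(x)+s(\mathbf{0})\geq q(\mathbf{0})\cdot x\geq0$.

Thus $\Rev_{\Gamma}(X)$ is the supremum of the revenue over the set $\M$ of IC
and IR mechanisms with $s\geq0$. By (\ref{eq:b}), these mechanisms satisfy
\begin{equation}
0\leq s(x)\leq\gamma\Vert x\Vert\qquad\text{and}\qquad
0\leq b(x)\leq\gamma\Vert x\Vert.\label{eq:bound}
\end{equation}

\section{Proof\label{s:proof}}

We first make the buyer payoffs converge (Proposition \ref{p:diag}), and then
take the limit superior of the payments (Proposition \ref{p:limsup}).
Throughout, $\mu_{n}=(q_{n},s_{n},b_{n})$ is a sequence of mechanisms in $\M$.

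\begin{proposition}
\label{p:diag}Some subsequence of the functions $b_{n}$ converges at every point
of $\Rk$.
\end{proposition}

\begin{proof}
By (\ref{eq:bound}) and the diagonal argument, some subsequence converges at
every rational point $r\in\Rk$. By (\ref{eq:ic}), we have
$|b_{n}(x)-b_{n}(r)|\leq\gamma\Vert x-r\Vert$ for every $x\in\Rk$. Along the
subsequence, therefore,
$\limsup b_{n}(x)-\liminf b_{n}(x)\leq2\gamma\Vert x-r\Vert$; now let
$r\rightarrow x$.
\end{proof}

\begin{proposition}
\label{p:limsup}Suppose that $b_{n}\rightarrow b$ pointwise, and put
$s(x):=\limsup_{n}s_{n}(x)$. Then there is a function
$q:\Rk\rightarrow\Gamma$ such that $(q,s,b)$ is in $\M$.
\end{proposition}

\begin{proof}
The functions $s$ and $b$ are finite and nonnegative by (\ref{eq:bound}), and
$s$ is Borel because the $s_{n}$ are. Fix $x$. Take a subsequence along which
$s_{n}(x)\rightarrow s(x)$ and, since $\Gamma$ is compact, a further one along
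which $q_{n}(x)$ converges to a point of $\Gamma$; call this point $q(x)$. For
every $y$ and $n$ we have
\[
b_{n}(x)=q_{n}(x)\cdot x-s_{n}(x)\qquad\text{and}\qquad
b_{n}(y)\geq b_{n}(x)+q_{n}(x)\cdot(y-x).
\]
The subsequence depends on $x$, but $b_{n}\rightarrow b$ along every
subsequence. Passing to the limit thus gives (\ref{eq:b}) and (\ref{eq:ic}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Choose $\mu_{n}\in\M$ with $R(\mu_{n};X)\rightarrow\Rev_{\Gamma}(X)$. By
Proposition \ref{p:diag} we may assume that the $b_{n}$ converge pointwise; let
$\mu\in\M$ be the mechanism of Proposition \ref{p:limsup}. By (\ref{eq:bound}),
the $s_{n}(X)$ are dominated by the integrable variable $\gamma\Vert X\Vert$,
and so Fatou's lemma gives
\[
R(\mu;X)=\E\Big[\limsup_{n}s_{n}(X)\Big]\geq\limsup_{n}\E[s_{n}(X)]
=\Rev_{\Gamma}(X).
\]
Hence $\mu$ is optimal.
\end{proof}

\bigskip

\noindent\textbf{Remarks.} (a) Proposition \ref{p:limsup} needs the convergence
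of the payoffs. Let $\Gamma=[0,1]$, and let $\mu_{n}$ alternate between the
posted prices $1$ and $2$, with an indifferent buyer buying. Then
$s=\limsup_{n}s_{n}$ has $s(1)=1$ and $s(2)=2$. Now IR forces $q(1)=q(2)=1$,
and so type $2$ gains by reporting $1$.

\medskip

(b) Only the payments are integrated, which is why no care was needed in
choosing $q$. The theorem also holds if allocation functions are required to be
Borel. In that case put $v^{n}:=(s_{n},q_{n})$, with coordinates numbered
$0,\ldots,k$, and let $v(x)$ be the lexicographically largest element of the
compact set $L(x)$ of limit points of $v^{n}(x)$. Then
$v_{0}=\limsup_{n}s_{n}$, and so $(s,q):=v$ is one of the choices allowed in the
proof of Proposition \ref{p:limsup}. It is Borel by induction on $i$, because
\[
v_{i}(x)=\inf_{m\in\mathbb{N}}\ \limsup_{n}
\Big[v_{i}^{n}(x)-m\sum_{j<i}|v_{j}^{n}(x)-v_{j}(x)|\Big].
\]
To verify this formula, note that the limit superior is the maximum of
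$w_{i}-m\sum_{j<i}|w_{j}-v_{j}(x)|$ over $w\in L(x)$, which is at least
$v_{i}(x)$. Any limit point $w$ of the maximizers, as $m\rightarrow\infty$, must
then have $w_{j}=v_{j}(x)$ for all $j<i$, and hence $w_{i}\leq v_{i}(x)$.

\appendix

\section{Appendix: Two Subclasses of Mechanisms}

Two notions of monotonicity are studied in \cite{HR15,BHN22}, and existence
within each of the resulting classes is proved in
\cite[Theorems 6 and 8]{HN26}. We obtain both results from the construction
above. Neither class is affected by adding a constant to all payments, and so
maximizing sequences may again be taken in $\M$. Inequalities between vectors
are coordinatewise.

\subsection{Monotonic Mechanisms}

Call a mechanism \emph{monotonic} if $x\leq y$ implies $s(x)\leq s(y)$.

\begin{theorem}
\label{th:mon}Let $\Gamma\subset\Rk$ be nonempty and compact, and let $X$ be a
random valuation with $\E[\Vert X\Vert]<\infty$. Then $R(\mu;X)$ attains its
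supremum over the monotonic IC and IR mechanisms.
\end{theorem}

\begin{proof}
Repeat the proof of Theorem \ref{th:main} with a maximizing sequence for this
class. The limit superior of nondecreasing functions is nondecreasing, and so
$\mu$ is monotonic.
\end{proof}

\subsection{Allocation-Monotonic Mechanisms}

Call a mechanism \emph{allocation monotonic} if $x\leq y$ implies
$q(x)\leq q(y)$.

\begin{theorem}
\label{th:amon}Let $\Gamma\subset\Rk$ be nonempty and compact, and let $X$ be a
random valuation with $\E[\Vert X\Vert]<\infty$. Then $R(\mu;X)$ attains its
supremum over the allocation-monotonic IC and IR mechanisms.
\end{theorem}

Here the limit mechanism may need a correction. As in \cite{HN26}, we make it by
approaching each type from the direction $\mathbf{1}=(1,\ldots,1)$; the
characterization by supermodularity that is used there is not needed.

\medskip

\begin{proof}
Repeat the proof of Theorem \ref{th:main} with a maximizing sequence $\mu_{n}$
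for this class. It yields $\mu=(q,s,b)\in\M$, whose revenue is at least the
supremum, and where each $q(x)$ is a limit point of $q_{n}(x)$. It remains to
find an allocation-monotonic $(q^{\ast},s^{\ast},b)\in\M$ with $s^{\ast}\geq s$.

We claim that
\begin{equation}
q(y)\geq q(x)\quad\text{whenever }y\geq x+t\mathbf{1}\text{ for some }t>0.
\label{eq:strict}
\end{equation}
Let $e$ be any one of the coordinate unit vectors, and put $z:=y-te\geq x$. By
(\ref{eq:ic}),
\[
b_{n}(y)-b_{n}(z)\geq t\,q_{n}(z)\cdot e\geq t\,q_{n}(x)\cdot e,
\]
and so $b(y)-b(z)\geq t\,q(x)\cdot e$. On the other hand, (\ref{eq:ic}) for
$\mu$ gives $t\,q(y)\cdot e\geq b(y)-b(z)$. This proves (\ref{eq:strict}).

By (\ref{eq:strict}), the monotone limit
$q^{\ast}(x):=\lim_{t\downarrow0}q(x+t\mathbf{1})\in\Gamma$ exists, and
$q^{\ast}\geq q$. Hence $s^{\ast}(x):=q^{\ast}(x)\cdot x-b(x)\geq s(x)$. Since
$b$ is $\gamma$-Lipschitz, writing (\ref{eq:ic}) with $x+t\mathbf{1}$ in place
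of $x$ and letting $t\downarrow0$ gives (\ref{eq:ic}) for $q^{\ast}$. If
$y\geq x$, then $q(y+2t\mathbf{1})\geq q(x+t\mathbf{1})$ for all $t>0$, and so
$q^{\ast}(y)\geq q^{\ast}(x)$. Finally, $\Vert y-x\Vert<t$ implies
$q^{\ast}(y)\leq q(y+t\mathbf{1})\leq q(x+3t\mathbf{1})$. The coordinates of
$q^{\ast}$ are therefore upper semicontinuous, and so $q^{\ast}$ and $s^{\ast}$
are Borel.
\end{proof}

\end{document}
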